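# Spontaneous Heterogeneity of Q-learning in Population Games: Identical Agents Need Not Become Alike

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations of smooth fictitious players or regret matchers are known to homogenize. We prove that Q-learners can fail to do so, even with two actions, identical parameters and identical rewards. We work with the continuity equation model of Hu, Leung, Leung and Soh, in an explicit open class of Chicken games that includes Aumann's example. If Boltzmann exploration is sufficiently greedy, then from a Baire-generic initial density on any rectangle, a fixed fraction of the agents deviate from the mean policy by a fixed amount infinitely often. In an explicit open subclass, they do so simultaneously. The fraction and the amount depend only on the game. The class is sharp: every other nondegenerate symmetric 2×2 game has a locally stable consensus under sufficiently greedy exploration. Finally, consider an infinite population that runs the stochastic algorithm in these games, starting from one common Q-value in the payoff range of both actions. We show that it develops the same degree of heterogeneity within $O(\alpha^{-1}\log(1/\alpha))$ steps as the learning rate $\alpha$ tends to zero.

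## 1 Introduction

Large multi-agent systems are often analyzed through a single representative learner. This is justified in the long run only if the differences between agents die out. For several learning rules they provably do [2, 3, 4].

Hu et al. [1] argued that Q-learning needs different treatment, because an agent updates only the action it plays. Their *continuity equation model* (CEM) therefore tracks the whole distribution of Q-values. They showed numerically that this distribution matters over finite horizons. They also noted that the CEM reduces to ordinary differential equations for a homogeneous population.

This leaves a basic question open. Is heterogeneity a remnant of the initialization, or can learning sustain it? If it is a remnant, the CEM is needed only for transients. There is good reason to expect so: all agents face the same rewards, all explore forever, and each Q-value moves toward a target that everyone shares.

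We show that learning can sustain heterogeneity, and can create it. In certain games of Chicken, a nearly homogeneous population is forced into a cycle. It plays the mild action for a long time while its estimate of the aggressive action is out of date. It then rediscovers the aggressive action, payoffs collapse, and the cycle restarts. Rediscovery reinforces itself, since an agent with a slightly higher estimate samples the action more often and so raises its estimate faster. We prove that the rest of the cycle cannot undo this amplification.

Our contributions, all for sufficiently greedy exploration, are:

- A global non-homogenization theorem for generic initial densities in *unstable Chicken games*, with a lower bound on heterogeneity that depends only on the game (Theorem 1).
- A converse for every other nondegenerate symmetric 2×2 game (Proposition 1).
- A proof that, in the same games and with a small learning rate, the stochastic algorithm splits an exactly homogeneous population on a logarithmic time scale (Theorem 2).

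## 2 Related Work

Fudenberg and Takahashi [2] gave conditions under which beliefs homogenize under stochastic fictitious play. Hu, Soh and Piliouras [3] proved homogenization for smooth fictitious play in all population network games, and D. Hu et al. [4] obtained vanishing variance for smooth regret matching. The last two papers contrast their results with Cross learning [5] and with Q-learning [1, 6]. To our knowledge, the evidence for lasting heterogeneity under Q-learning has been numerical. Bielawski et al. [7] study chaos in heterogeneous populations, but their agents are of different types from the outset.

Cominetti, Melo and Sorin [8] studied the same asynchronous dynamics with finitely many players and proved convergence under a contraction condition. Proposition 1(ii) uses that kind of argument. Oscillations of Q-learners have been reported by Zhang et al. [9], for $\varepsilon$-greedy agents with memory in snowdrift games, and by Goll, Heitzig and Barfuss [10], for two discounting Boltzmann learners. Oscillation does not by itself imply heterogeneity, since a population can oscillate in unison.

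Several ingredients of our proof are familiar. The persistence of pessimistic estimates is the hot stove effect [11]. Motion along the set where two Q-values coincide is central to Banchio and Mantegazza [12]. Our cycle is a relaxation oscillation [13], and the breakup of synchrony among identical, globally coupled oscillators is known in physics [14]. Invariant cones are a standard tool of hyperbolic dynamics. What is new is the proof that Q-learning has this instability, globally and with uniform constants.

## 3 Preliminaries

This section defines the games and the learning dynamics, and records how two learners move relative to each other.

### 3.1 Population Games

There are two actions and a payoff matrix $U$. When a proportion $x$ of the population plays action 1, action $j$ earns
$$r_j(x)=U_{j1}x+U_{j2}(1-x).$$
Write $a=U_{11}-U_{12}$ and $b=U_{21}-U_{22}$ for the two slopes.

The game is *Chicken* if $U_{21}>U_{11}>U_{12}>U_{22}$, possibly after relabeling the actions. Then $0<a<b$, and the unique Nash population state is $\theta=(U_{12}-U_{22})/(b-a)$. Put
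$$\Lambda=(2\theta-1)\,\frac{a+b}{b-a}.$$
We call a Chicken game **unstable** if $\Lambda>1$, which is equivalent to $a\theta>b(1-\theta)$. We call it **strongly unstable** if $\Lambda>(1+2\sqrt{1-\theta})^2$.

| $(U_{11},U_{12};U_{21},U_{22})$ | $\theta$ | $\Lambda$ | Type |
|---|---|---|---|
| $(6,2;7,0)$, Aumann [15] | $2/3$ | $11/9$ | unstable |
| $(19,5;20,0)$ | $5/6$ | $34/9$ | strongly unstable |

A game is *nondegenerate* if $U_{11}\ne U_{21}$, $U_{12}\neq U_{22}$ and $a(U_{12}-U_{22})\ne b(U_{21}-U_{11})$.

### 3.2 Q-learning and the Continuity Equation Model

An agent with Q-values $q=(q_1,q_2)$ plays action 1 with probability
$$p=\frac1{1+\exp(-u)},\qquad u=\tau(q_1-q_2).$$
As in [1], a large $\tau$ means greedy play. After playing action $j$, the agent replaces $q_j$ by $q_j+\alpha(r_j(x)-q_j)$ and leaves the other value unchanged.

Measure time as $\alpha$ times the number of steps. The CEM transports the distribution of Q-values along the characteristics
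$$\dot q_1=p\,e_1,\qquad \dot q_2=(1-p)\,e_2,\qquad e_j=r_j(x(t))-q_j, \tag{1}$$
where $x(t)=\mathbb E[p(t)]$ and $\mathbb E$ averages over agents.

Initial distributions always have compact support. The system is then a smooth differential equation with linear growth on the space of bounded maps from agents to $\mathbb R^2$. It has unique solutions forward and backward in time. The flow of (1) consists of diffeomorphisms of $\mathbb R^2$, so a density remains a density.

The population **homogenizes** if $p(t)-x(t)\to0$ for almost every agent. Its **heterogeneity** at time $t$ is
$$H(t)=\mathbb E\,|p(t)-x(t)|.$$

### 3.3 The Difference Between Two Learners

Let A and B solve (1) with the same $x(\cdot)$. Whenever we compare them, $P$ and $e_j$ belong to A, and $p$ belongs to B. Put $\delta=q^B-q^A$ and $d=\delta_2-\delta_1$, and let $\|\cdot\|$ be the maximum norm. Write $P-p=\kappa d$, where $\kappa\in(0,\tau/4]$ is a secant slope. Then
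$$\dot\delta_1=-p\,\delta_1-\kappa e_1d,\qquad \dot\delta_2=-(1-p)\,\delta_2+\kappa e_2d, \tag{2}$$
$$\begin{aligned}\dot d&=(2p-1)\delta_2+[\kappa(e_1+e_2)-p]\,d\\&=(2P-1)\delta_2+[\kappa(e_1+e_2-2\delta_2)-p]\,d.\end{aligned} \tag{3}$$

We have $\kappa\le\tau\max(1-p,1-P)$. The logarithm of the derivative of the logistic function is 1-Lipschitz, so also
$$\exp(-\tau|d|)\le\frac{\kappa}{\tau P(1-P)}\le \exp(\tau|d|),\qquad \kappa|d|\ge\tfrac13P(1-P)\min(1,\tau|d|). \tag{4}$$

Equation (2) gives a maximum principle:

**(M)** While $e_1,e_2\le0$, neither $\max(\delta_1,\delta_2,0)$ nor $\max(-\delta_1,-\delta_2,0)$ increases.

We also use the fact that a *cooperative* linear system, meaning one with nonnegative off-diagonal coefficients, preserves the nonnegative quadrant and its negative.

## 4 Homogenization Revisited

We first record when a representative agent does describe the long run.

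**Proposition 1.**

1. If $x(t)$ converges, the population homogenizes.
2. If $2\tau\max(|a|,|b|)<1$, every population homogenizes.
3. Suppose the game is nondegenerate and is not an unstable Chicken game. For every sufficiently large $\tau$, there is an open rectangle such that every population starting in it converges exponentially to one common pair of Q-values.

*Proof.* Q-values stay bounded, so $p$ and $1-p$ stay bounded away from zero.

(i) Every agent's $q_j$ converges to $\lim r_j(x(t))$.

(ii) The population enters an invariant rectangle on which $2\tau|e_j|$ is bounded below 1. The variational equation of (1) is (2) with $\kappa=\tau p(1-p)$. It contracts the maximum norm on that rectangle at a uniform rate.

(iii) Consider a rest point at which all agents have $q^*=r(x^*)$, where $x^*=p(q^*)$. Put $v=x^*(1-x^*)$. In the linearization, deviations from the population mean decay at rates $x^*$ and $1-x^*$. The mean obeys a planar system with
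$$\text{trace}=-1+\tau v\,[ax^*-b(1-x^*)],\qquad \det=v\,[1+\tau v(b-a)].$$

If some action is a strict best reply to itself, there is such a rest point with $v$ exponentially small in $\tau$. It is linearly stable.

Otherwise $U_{21}>U_{11}$ and $U_{12}>U_{22}$. Then $a<b$, and $x^*\to\theta=(U_{12}-U_{22})/(b-a)\in(0,1)$. The inequality $a\theta>b(1-\theta)$ would force $0<a<b$ or $a<b<0$. Both cases are unstable Chicken games, the second after relabeling. Nondegeneracy therefore gives $a\theta<b(1-\theta)$, and the rest point is again linearly stable for large $\tau$.

Linear stability gives local exponential stability in the supremum norm over agents, with constants that do not depend on the initial distribution. ∎

## 5 Spontaneous Heterogeneity

This section proves that the remaining games behave in the opposite way. For a compact rectangle $\Omega$ with nonempty interior, let $\mathcal D(\Omega)$ be the complete metric space of probability densities on $\Omega$ with the $L^1$ distance.

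**Theorem 1.** *For every unstable Chicken game there are $\epsilon>0$ and $\tau_0$ with the following property. Let $\tau\ge\tau_0$ and let $\Omega$ be any such rectangle. For every initial density outside a meagre subset of $\mathcal D(\Omega)$:*

*(a) the population does not homogenize, and in fact*
$$\mathbb E\Big[\limsup_{t\to\infty}|p(t)-x(t)|\Big]\ge\epsilon;$$

*(b) if the game is strongly unstable, then moreover*
$$\limsup_{t\to\infty}H(t)\ge\epsilon .$$

We suppose that $H$ stays small. Section 5.2 shows that the population then cycles, unless it stays near $\theta$. Section 5.3 follows one learner around the cycle, and Section 5.4 shows that the cycle separates two learners. Section 5.5 completes the proof.

### 5.1 Normalization and Constants

Adding a constant to all payoffs translates the Q-values, and scaling the payoffs amounts to scaling $\tau$. We may therefore assume
$$r_1=a(x-\theta),\qquad r_2=b(x-\theta),\qquad a+b=1,\qquad \tfrac12<b<\theta<1 .$$

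The function
$$h(x)=\frac{(x-\theta)(x-b)}{2x-1}$$
is strictly convex on $(\frac12,1]$ and has its minimum at some $x_f\in(b,\theta)$. Put
$$Q_-=h(x_f)=-\tfrac14\big(\sqrt{2\theta-1}-\sqrt{2b-1}\big)^2,\qquad Q_+=h(1)=r_1(1)>0,$$
$$g=r_2(1)-r_1(1)=(2b-1)(1-\theta).$$
Strong instability says exactly that $g<|Q_-|$.

Since $r_1-h=(b-a)(1-x)(x-\theta)/(2x-1)$, we have $r_1(x_f)<Q_-$. Fix $x_1\in(x_f,\theta)$ with $r_1(x_1)<Q_-$, and set
$$\gamma=\tfrac13\big(Q_--r_1(x_1)\big),\qquad \lambda=\min(a,\gamma/4),\qquad \rho=\tfrac12\min(\theta-\tfrac12,\,1-\theta).$$
Set $\nu=(|Q_-|-g)/4$ if the game is strongly unstable, and $\nu=|Q_-|/4$ otherwise. Finally let $b'=b+(2b-1)\nu$. Since $|Q_-|\le(\theta-b)/2$, we have $b'<1$.

Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the game. We choose $\eta>0$ sufficiently small, then $\epsilon>0$ sufficiently small in terms of $\eta$, and then take any $\tau\ge1/\epsilon$. Constants $c_\eta,C_\eta$ may depend on $\eta$, but not on $\epsilon$ or $\tau$.

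The box $\mathcal B=\prod_j[r_j(0)-\eta,\ r_j(1)+\eta]$ is forward invariant and absorbs every compact set. In it, $|q_j|$, $|e_j|$ and $\|\delta\|$ are at most 1, and (1) is $C\tau$-Lipschitz. Through Section 5.4 we make the following assumption.

**Standing assumption.** From some time on, all agents are in $\mathcal B$ and $H(t)\le\epsilon$.

A *path* is any solution of (1) in $\mathcal B$ driven by this population's $x(\cdot)$, from any starting time. Every agent follows a path. Along a path,
$$\dot u=\tau[pe_1-(1-p)e_2]=\tau\big[(x-\theta)(p-b)-(2p-1)q_2\big]-pu. \tag{5}$$

The quantity $D=\exp(-\tau q_2)-\exp(-\tau q_1)$ has the sign of $p-\frac12$ and satisfies
$$\dot D=\frac{\tau\,[(b-a)(\theta-x)-(q_1-q_2)]}{\exp(\tau q_1)+\exp(\tau q_2)}.$$
This identity has two consequences.

**(D1)** The condition $p\ge\frac12$ persists while $x\le\theta$. The condition $p\le\frac12$ persists while $x\ge\theta$.

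**(D2)** If $x\le\frac12$ for a long enough time, depending on $\tau$, then all paths have $p>\frac12$. If $x\ge1-2\eta$ for a long enough time, then all paths have $p<\frac12$.

### 5.2 The Cycle of the Population

Let $Q=\mathbb E[q_2]$. Average the equations for $\dot p=p(1-p)\dot u$ and $\dot q_2$, using $H\le\epsilon$ and $|p(1-p)u|\le1\le\epsilon\tau$. This gives
$$\dot x=\tau\,[F(x,Q)+O(\epsilon)],\qquad \dot Q=(1-x)(r_2(x)-Q)+O(\epsilon), \tag{6}$$
where
$$F(x,Q)=x(1-x)\big[(x-\theta)(x-b)-(2x-1)Q\big].$$
For $\frac12<x<1$, the sign of $F$ is the sign of $h(x)-Q$.

**Lemma 1.** *Either $|x(t)-\theta|\le\eta$ for all large $t$, or there are times $s_n<t_n<t_n'<t_n''<s_{n+1}$, for $n\ge0$, that bound the following phases.*

- ***Plateau*** *$[s_n,t_n]$. Here $x\ge1-2\eta$, and $Q(t_n)\ge Q_+-C\eta$. The length is at least $c/\eta$ and at most a constant depending on $\tau$.*
- ***Drop*** *$[t_n,t_n']$. Here $x$ strictly decreases from $1-2\eta$ to $b$. The length is at most $C_\eta/\tau$.*
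- ***Slide*** *$[t_n',t_n'']$. Here $x\le x_1$ and $Q\ge Q_--2\eta$, and $Q(t_n'')\le Q_-+\eta$. The length is greater than $\nu$ and at most $C$.*
- ***Jump*** *$[t_n'',s_{n+1}]$. Here $x$ increases from $x_1$ to $1-\eta$. The length is at most $C_\eta/\tau$.*

*Proof.* Suppose $|F(\cdot,Q(t))|\ge c_\eta$ on an interval containing $x(t)$. Since $|\dot Q|\le1$, equation (6) carries $x$ monotonically to an end of that interval within time $C_\eta/\tau$. We call this a *fast transit*.

By (D2), $x\ge\frac12$ at some time. This persists because $F(\frac12,Q)\ge c$.

*Step 1: suppose $x\le x_f$ at some time from then on.* Until $x$ reaches $x_1$, we have $r_2\le r_1\le Q_--3\gamma$. Hence $\dot Q\le-c$ whenever $Q\ge Q_--\gamma$. Once $Q\le Q_--\eta$, we have $F\ge c_\eta$ on $[\frac12,1-\eta]$, and a fast transit follows. So $x$ reaches $x_1$ within time $C$. If initially $Q\ge Q_-$, then $Q\ge Q_--2\eta$ until arrival.

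At the last earlier time with $x=x_f$ we have $\dot x\ge0$, so $Q\le Q_-+C\epsilon$. Thus $Q\le Q_-+\eta$ on arrival at $x_1$. Since $h(x_1)>Q_-+2\eta$, a fast transit now takes $x$ to $1-\eta$.

*Step 2: suppose $x\ge1-\eta$ at some time.* By (D2), $x$ falls to $1-2\eta$ within a time bounded in terms of $\tau$. At the last earlier time with $x=1-\eta$ we have $\dot x\le0$, so
$$Q\ge h(1-\eta)-C_\eta\epsilon .$$
This bound persists until $x=1-2\eta$, because $\dot Q>0$ when $1-2\eta\le x\le1-\eta$ and $Q\le Q_+$. On $[b,1-2\eta]$ we have $h\le h(1-\eta)-c\eta$. A fast transit therefore takes $x$ to $b<x_f$.

If either step applies once, the two alternate forever. Let $s_0$ be the end of a jump. The lower bounds on the lengths hold because $Q$ changes by at least $Q_+-Q_--C\eta$ in each slide and each plateau, and $|\dot Q|\le3\eta$ on a plateau.

*Step 3: suppose instead that $x_f<x<1-\eta$ for all large $t$.* Since $h$ increases on this interval, we must have $|Q-h(x)|<\eta^2$. Otherwise a fast transit would reach an endpoint. Also $r_2-h=\beta h$, where $\beta=(b-a)x/(x-b)\in[c,C]$. Hence
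$$\dot Q=(1-x)\,[\beta Q+O(\eta^2)]+O(\epsilon).$$
If $|x-\theta|>\eta$ at such a time, then $|Q|\ge c\eta$. From then on $|Q|$ grows at rate at least $c_\eta$, which is impossible. ∎

### 5.3 One Learner in the Cycle

Assume the second alternative of Lemma 1. Let $\hat t_n$ be the time in the $n$th drop at which $x=\theta$, and let $m_n=s_n+\tau^2$. We call a path

- **typical at $n$** if $|p(\hat t_n)-\theta|\le\rho$ and $|q_1(t_n)-Q_+|\le3\eta$;
- **committed at $n$** if $p(s_n)\ge b$ and $q_2(s_n)\le-\nu$;
- **firmly committed at $n$** if $p(s_n)\ge b'$ and $q_2(s_n)\le-2\nu$.

**Lemma 2.**

*(i) A path on $[s_n,\hat t_n]$ with $p(\hat t_n)>\frac12$ has $p>\frac12$ throughout, and $|q_1(t_n)-Q_+|\le2\eta$. Hence all but a fraction $C\epsilon$ of the agents are typical at $n$ and even satisfy $|p(\hat t_n)-\theta|\le\rho/4$.*

*(ii) A path that is typical at $n$ has $q=(Q_+,Q_+)+O(\eta)$ in the drop, $e_1,e_2\le-\gamma$ in the slide, and $|u|\le C_\eta$ in both. It has $p\ge\frac12$ on $[t_n,s_{n+1}]$ and is firmly committed at $n+1$.*

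*(iii) Let $n\ge1$. Then $m_n<t_n$. A path that is committed at $n$ satisfies*
$$q_2\le-\nu/2\quad\text{and}\quad 1-p\le\exp\big(-c\tau\min(t-s_n,1)\big)\qquad\text{on }[s_n,m_n],$$
*and $|q_1-Q_+|\le2\eta$ on $[m_n,t_n]$.*

*(iv) In a strongly unstable game, a path that is committed at $n\ge1$ is firmly committed at $n+1$.*

*Proof.* (i) The first claim follows from (D1). On the plateau $r_1\in[Q_+-\eta,Q_+]$. The distance from $q_1$ to this interval decays at rate at least $\frac12$ for a time at least $c/\eta$, which gives the second claim. The last claim follows from Markov's inequality.

(ii) By (D1), $p\ge\frac12$ on $[t_n,t_n'']$. Since $|u(\hat t_n)|\le C$ and the drop lasts at most $C_\eta/\tau$, we have $|u|\le C_\eta$ and $q=(Q_+,Q_+)+O(\eta)$ in the drop.

In the slide, as long as $q_2\ge Q_--2\gamma$, we have $e_1,e_2\le-\gamma$. By (M), the path then stays within $C\eta$ of every typical agent, so $|q_2-Q|\le C\eta$. Since $Q\ge Q_--2\eta$, the condition $q_2\ge Q_--2\gamma$ never fails. Moreover $\dot u<0$ whenever $p\gamma>1-p$, so $|u|\le C_\eta$ persists. At the end of the slide,
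$$q_2(t_n'')\le Q_-+C\eta\le-3\nu .$$

It remains to apply the following observation.

**(F)** *A path with $q_2(t_n'')\le-3\nu$ and $p(t_n''-\nu)\ge\frac12$ has $p\ge b'$ throughout the jump and is firmly committed at $n+1$.*

Indeed, such a path has $q_2\le-2\nu$ on $[t_n''-\nu,s_{n+1}]$. By (5), $\dot u\ge c\tau$ in this part of the slide whenever $p\in[\frac12,b']$. The same holds in the jump whenever $p=b'$.

(iii) On the plateau, as long as $q_2\le-\nu/2$, equation (5) preserves $p\ge b$ and gives $\dot u\ge c\tau-u$. This yields the bound on $1-p$. Up to time $\min(m_n,t_n)$, the value $q_2$ therefore moves by at most $\int(1-p)\le C/\tau$, so it stays below $-\nu/2$.

By (i) and (ii), all but a fraction $C\epsilon$ of the agents are committed at $n$. Hence $Q<0$ up to time $\min(m_n,t_n)$, which forces $m_n<t_n$. As in (i), $|q_1(m_n)-Q_+|\le2\eta$, and this persists on the plateau.

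(iv) At $t_n'$ the path has $q_1=Q_++O(\eta)$ and $q_2\le Q_++g+\eta$. Comparison with a typical agent through (M) gives
$$q_2(t_n'')\le Q_-+g+C\eta\le-3\nu .$$

Suppose $p(t_n''-\nu)<\frac12$. Then $p<\frac12$ on $[t_n',t_n''-\nu]$ by (D1). As long as $q_1\ge0$, we have $q_2>0$, so $e_2\le-c$ and $e_1-e_2\ge c$. Thus
$$\dot u=\tau\,[p(e_1-e_2)-(1-2p)e_2]\ge c\tau .$$
It follows that $\int p\le\int\exp(u)\le C/\tau$, so $q_1$ stays positive. Then $q_2(t_n''-\nu)>0$, contradicting $q_2(t_n'')\le-3\nu$. Hence (F) applies. ∎

### 5.4 Two Learners in the Cycle

We use the notation of Section 3.3 and the cone
$$\mathcal C=\{\delta:\ |\delta_1|\le\tfrac\lambda2|\delta_2|\}.$$
In this cone, $\|\delta\|=|\delta_2|\le2|d|$. The next lemma shows that the drop, slide and jump shrink such a difference by at most a constant factor.

**Lemma 3.** *Let A be typical at $n$, and let B be any path with $\delta(t_n)\in\mathcal C$. Put $z=\|\delta(t_n)\|$. Then at time $s_{n+1}$,*
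$$\delta_2d\ge0,\qquad |\delta_2|\ge cz,\qquad \|\delta\|\le C_\eta z.$$

*Proof.* Gronwall's inequality in the drop and jump, together with (M) in the slide, gives $\|\delta\|\le C_\eta z$ throughout. We treat the case $\delta_2(t_n)>0$. The other sign is identical, because our bounds on coefficients use only $|\delta_2|$ and $|d|$.

*Drop and slide.* Let $\psi=\delta_1+\lambda\delta_2$, so that $\delta_2=(\psi+d)/(1+\lambda)$. Initially $\psi\ge\lambda z/2$ and $d\ge z/2$. By (2),
$$\dot\psi=-p\psi+\lambda(2P-1)\delta_2+\kappa\,[\lambda e_2-e_1-2\lambda\delta_2]\,d .$$
Recall that $P\ge\frac12$. While the bracket is nonnegative, this equation and (3) form a cooperative system for $(\psi,d)$. Then $\psi,d\ge0$ and $\dot\psi\ge-\psi$.

In the slide, the bracket is at least $\gamma-3\lambda>0$. In the drop,
$$\lambda e_2-e_1=\lambda g+(a-\lambda b)(1-x)+O(\eta)\ge\lambda g/2,$$
and $\delta$ moves by at most $C_\eta/\tau$. If $z\le g/8$, the bracket is therefore nonnegative in the drop. If $z>g/8$, the bound on the movement directly gives $\psi\ge\lambda z/4$ and $d\ge0$ at $t_n'$. In both cases $d\ge0$ in the slide, and $\delta_2(t_n'')\ge cz$.

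*Jump.* We have $|\dot\delta_2|\le2$. If $\delta_2(t_n'')$ is at least four times the length of the jump, then $\delta_2$ loses at most half its value.

Otherwise $z\le C_\eta/\tau$. Then $\tau|d|\le C_\eta$ in the slide, so $\kappa\ge c_\eta\tau$ there, by (4) and Lemma 2(ii). Equation (3) gives
$$\dot d\le C_\eta z-c_\eta\tau d$$
in the slide, and hence $d(t_n'')\le C_\eta z/\tau$. In the jump, $|\dot d|\le C_\eta z+C\tau|d|$, so still $|d|\le C_\eta z/\tau$. By (2), $|\dot\delta_2|\le C_\eta z$ there. Thus $\delta_2$ changes by at most $C_\eta z/\tau$.

In both cases $\delta_2\ge cz$ throughout the jump. By (3), $d\ge0$ persists. ∎

The plateau amplifies small differences by a factor that grows with $\tau$.

**Lemma 4.** *Let A and B be committed at $n\ge1$, and let A be typical at $n$.*

*(i) Either $\delta(t_n)\in\mathcal C$ or $\|\delta(t_n)\|\le\tau^{-2}$.*

*(ii) If $\delta_2d\ge0$ and $|\delta_2|\ge\|\delta\|/\tau$ at time $s_n$, then*
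$$|\delta_1(t_n)|\le C\eta\,|\delta_2(t_n)|,\qquad |\delta_2(t_n)|\ge c\min\big(1,\tau|\delta_2(s_n)|\big).$$

*Proof.* Assume $\delta\ne0$. On the plateau $P>\frac12$, so $q_2^A<q_1^A\le Q_++\eta$ and $e_2\ge g/2$. By (2) and (3), the system for $(\delta_2,d)$ is cooperative. Also $\dot q^A_2=(1-P)e_2$, and $q_2^A$ rises from below 0 at $m_n$ to $Q_++O(\eta)$ at $t_n$. Hence
$$c\le\int_{m_n}^{t_n}(1-P)\,dt\le C. \tag{7}$$

*The interval $[s_n,m_n]$.* By (2), $\|\delta\|$ always grows at exponential rate at most $2\kappa$. Lemma 2(iii) gives $\int\kappa\le C$ on this interval, so $\|\delta\|\le C\|\delta(s_n)\|$. After time $s_n+1$,
$$\dot\delta=(-\delta_1,0)+O(\tau\exp(-c\tau))\,\|\delta\| .$$
The cone $|\delta_1|\le\eta|\delta_2|$ is therefore invariant. Outside it, $|\delta_1|$ decays at rate at least $\frac12$. So one of the following holds:
$$\text{(I)}\ \ |\delta_1(m_n)|\le\eta|\delta_2(m_n)|,\qquad\qquad \text{(II)}\ \ \|\delta(m_n)\|\le\exp(-\tau^2/3)\,\|\delta(s_n)\| .$$

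*Case (II).* As long as $\tau|d|\le1$, (4) gives $\kappa\le3\tau(1-P)$. By (7), $\|\delta\|$ then grows by a factor of at most $\exp(C\tau)$. Thus $\|\delta\|\le\tau^{-2}$ up to time $t_n$, as (i) requires.

Under the hypothesis of (ii), this case cannot occur. Indeed, cooperativity and (2) give
$$|\delta_2(m_n)|\ge|\delta_2(s_n)|\exp\Big(-\int_{s_n}^{m_n}(1-p)\Big)\ge\tfrac12|\delta_2(s_n)|. \tag{8}$$

*Case (I).* If $q_2^B\ge Q_++g/2$ at some time in $[m_n,t_n]$, this persists until $t_n$. Then $\delta_2(t_n)\ge g/4$ and $|\delta_1(t_n)|\le4\eta$, which gives both claims.

Otherwise B's error $e_2^B=r_2-q_2^B$ is at least $g/4$ throughout $[m_n,t_n]$. Rewrite the second equation of (2) as
$$\dot\delta_2=-(1-P)\delta_2+\kappa e_2^B\,d .$$
Here $d$ and $\delta_2$ keep the same sign, and $|e_1|\le3\eta$. With $I(t)=\int_{m_n}^t\kappa|d|$, equations (2) and (7) give
$$|\delta_2(t)|\ge c\,\big(|\delta_2(m_n)|+I(t)\big),\qquad |\delta_1(t)|\le\eta|\delta_2(m_n)|+3\eta I(t).$$
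Thus $|\delta_1|\le C\eta|\delta_2|$, which proves (i). It also gives $|d|\ge c|\delta_2(m_n)|$. By (4) and (7),
$$I(t_n)\ge c\min(1,\tau|\delta_2(m_n)|).$$
Together with (8), this proves (ii). ∎

**Lemma 5.**

*(i) (Expansion.) Suppose A and B are both typical at $n$ and at $n+1$, and $\delta(t_n)\in\mathcal C$. Then $\|\delta(t_{n+1})\|\ge4\|\delta(t_n)\|$, and $|\delta_1|\le\frac\lambda4|\delta_2|$ at $t_{n+1}$.*

*(ii) (No return.) Suppose the game is strongly unstable, B is committed at $n\ge1$, and $|p(\hat t_n)-\theta|\ge\rho/2$. Then $|p(\hat t_{n+1})-\theta|>\rho$.*

*Proof.* Suppose A is typical at $n$ and $n+1$, B is committed at $n+1$, and $\delta(t_n)\in\mathcal C$. Lemmas 2(ii), 3 and 4(ii) give
$$|\delta_1(t_{n+1})|\le\tfrac\lambda4|\delta_2(t_{n+1})|,\qquad \|\delta(t_{n+1})\|\ge c\min\big(1,\tau\|\delta(t_n)\|\big). \tag{9}$$
On the other hand, the bound on $|u|$ in Lemma 2(ii) shows that
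$$\text{if both paths are typical at } i \text{ and }\delta(t_i)\in\mathcal C,\text{ then }\|\delta(t_i)\|\le C_\eta/\tau. \tag{10}$$
Part (i) follows from (9) and (10).

For (ii), use Lemma 2(i) to choose A typical at $n-1$, $n$ and $n+1$, with $|P(\hat t_n)-\theta|\le\rho/4$. Then $\|\delta(\hat t_n)\|\ge c/\tau$. Gronwall's inequality gives $\|\delta(t_n)\|\ge c_\eta/\tau$, so $\delta(t_n)\in\mathcal C$ by Lemma 4(i).

By Lemma 2(iv), B is committed at $n+1$. Hence (9) gives $\|\delta(t_{n+1})\|\ge c_\eta$, and (10) shows that B is not typical at $n+1$. The condition on $q_1$ holds by Lemma 2(iii), so the condition on $p$ fails. ∎

### 5.5 Proof of Theorem 1

Let $\mathcal E_N$ be the set of densities in $\mathcal D(\Omega)$ for which $H(t)\le\epsilon$ and $|x(t)-\theta|\le\eta$ for all $t\ge N$. The exceptional set in the theorem is $\bigcup_{N\in\mathbb N}\mathcal E_N$.

**The exceptional set is meagre.** Each $\mathcal E_N$ is closed, by continuous dependence on the initial density. Suppose it has an interior point $f$. We may take $f$ to be supported in the interior of $\Omega$. Since $|r_j|\le\eta$ after time $N$, there is a time $t_*\ge N$ after which all agents have $\|q\|\le2\eta$.

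At time $t_*$, add $(s,0)$ to every agent's Q-values, with $s>0$ small. Solve the CEM forward and backward from there, and mark the new solution with tildes. Its initial density is the image of $f$ under a diffeomorphism that tends to the identity in $C^1$ on $\Omega$ as $s\to0$. So it lies in $\mathcal E_N$ for small $s$. Moreover $\|\tilde q\|\le3\eta$ after $t_*$.

Put
$$X=\tilde x-x,\qquad Y=\tau\,\mathbb E\|\tilde q-q\|,\qquad \beta_0=\theta(1-\theta)(\theta-b)>0 .$$
Then $|X|\le\mathbb E|\tilde p-p|\le Y$. Subtract the two copies of (1), and of
$$\dot x=\tau\,\mathbb E\big\{p(1-p)\,[(x-\theta)(p-b)-pq_1+(1-p)q_2]\big\}.$$
For almost every $t\ge t_*$ this gives
$$\dot X=\tau\,[\beta_0X+O(\eta Y)],\qquad \dot Y\le\tau\,[\,|X|+C\eta Y\,].$$

At $t_*$ we have $Y=\tau s$ and $X=\tau s\,[\theta(1-\theta)+O(\eta)]$. So $V=X-\beta_0Y/2$ is positive. While it is positive,
$$\dot V\ge\tau\,[\beta_0X/2-C\eta Y]\ge\tau\beta_0V/2 .$$
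Thus $X$ is unbounded, a contradiction.

**Part (a).** Take a density outside the exceptional set. If $\limsup H\ge\epsilon$, then (a) follows from the reverse Fatou lemma. Otherwise the standing assumption holds, and the population is in the second alternative of Lemma 1.

Consider the agents that are typical at every $n\ge N$. If two of them had the same $q_1$ and different $q_2$ at time $t_N$, Lemma 5(i) would make their distance unbounded. So their Q-values at $t_N$ form a measurable set that meets each line $q_1=\text{const}$ at most once. This set has zero area, and the population has a density. Therefore
$$\text{almost every agent fails to be typical at infinitely many } n. \tag{11}$$
By Lemma 2(i), almost every agent has $\limsup|p-x|\ge\rho\ge\epsilon$.

**Part (b).** Suppose the game is strongly unstable and $\limsup H<\epsilon$. An agent that is typical at 0 is committed at all $n\ge1$, by Lemma 2(ii) and (iv). By Lemma 5(ii), once it fails to be typical it is never typical again.

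So every agent that is typical at 0 and at $N$ is typical at all cycles in between. These agents have mass at least $1-C\epsilon\ge\frac12$, for every $N$. Hence at least half of the population is typical forever, contradicting (11). ∎

## 6 Heterogeneity from Identical Initial Values

In the CEM, an exactly homogeneous population stays homogeneous. We now show that sampling noise is enough to trigger the instability. Consider an infinite population that runs the algorithm of Section 3.2. Agents draw their actions independently, and $x_k=\mathbb E[p_k]$ at step $k$.

**Theorem 2.** *For every unstable Chicken game there are $\epsilon>0$ and $\tau_0$ with the following property. For each $\tau\ge\tau_0$ there is an $L$ such that, for all sufficiently small $\alpha$, a population in which every agent starts from the same value $q_1=q_2\in[U_{12},U_{11}]$ satisfies*
$$\mathbb E\Big[\max_{k\le L\alpha^{-1}\log(1/\alpha)}|p_k-x_k|\Big]\ge\epsilon .$$
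*If the game is strongly unstable, then $\mathbb E|p_k-x_k|\ge\epsilon$ at some step $k\le L\alpha^{-1}\log(1/\alpha)$.*

*Proof.* Normalize as in Section 5.1, set $t=k\alpha$, and interpolate $q$, $x$ and $Q$ linearly. All agents stay in $\mathcal B$. We may assume that $H\le\epsilon$ at all steps up to time $T=L\log(1/\alpha)$, since otherwise both claims hold. Below, $K$ denotes constants that may depend on $\tau$, but not on $\alpha$ or $L$.

**Step 1: the lemmas still apply.** Let $\bar q$ be the path that starts from an agent's Q-values at a given time. On any window of bounded length, Doob's and Gronwall's inequalities give
$$\mathbb E\big[\sup\|q-\bar q\|^2\ \big|\ \text{past}\big]\le K\alpha. \tag{12}$$
Rounding times to multiples of $\alpha$ moves Q-values by at most $\alpha$, and we absorb this in (12).

The proofs in Sections 5.2–5.4 use the population in two ways. The first is (6). By Taylor's formula, (6) holds here for one-sided derivatives, with an additional error $O(\alpha\tau^2)$.

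The second is that agents follow paths. This is used to end each plateau, to compare $q_2$ with $Q$ in Lemma 2(ii), to obtain $m_n<t_n$, and to find typical reference paths. Each use concerns a window of bounded length and tolerates an exceptional fraction $C\epsilon$ of agents. By (12), all but a fraction $K\sqrt\alpha$ of the agents stay within $\alpha^{1/4}$ of a path on such a window.

So for small $\alpha$, the conclusions about the cycle and about paths hold up to time $T$. Since $x(0)=\frac12$, Step 1 of Lemma 1 applies at once. Each cycle lasts between 1 and $K$. We discard the last three cycles before $T$.

Call an agent *regular* if, from every $s_n$ and every $t_n$, it stays within $\alpha^{1/4}$ of the corresponding path for two cycles. The probability of not being regular is at most $KT\sqrt\alpha$, which tends to zero. Say that an agent *conforms at $n$* if $|p(\hat t_n)-\theta|\le3\rho/4$.

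**Step 2: noise creates a difference in the cone.** Let $\zeta=\eta/\tau$. Start two independent agents A and B at time $t_n-\zeta$ from the same point $(Q_+,Q_+)+O(\eta)$. We claim that, for each fixed $M\ge1$, the event
$$\delta(t_n)\in\mathcal C,\qquad\|\delta(t_n)\|\ge M\sqrt\alpha \tag{13}$$
has probability bounded below, uniformly in $n$, the starting point and small $\alpha$.

Change the law so that, during this window, B plays action 2 with additional probability $M'\sqrt\alpha$. This adds the drift $M'\sqrt\alpha\,(-e_1^B,e_2^B)$ to $\delta$, where $e_1^B=O(\eta)$ and $e_2^B=g+O(\eta)$. Since $\tau\zeta=\eta$, Gronwall's inequality gives
$$\delta(t_n)=M'\zeta\sqrt\alpha\,\big[(0,g)+O(\eta)\big]+O(\sup\|\mathcal M\|).$$
Here $\mathcal M$ is a martingale with $\mathbb E\sup\|\mathcal M\|^2\le C\alpha$. For a large fixed $M'$, the event (13) therefore has probability at least $\frac12$ under the new law.

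The likelihood ratio has second moment at most $(1+KM'^2\alpha)^{\zeta/\alpha+1}$, which is bounded as $\alpha\to0$. The Cauchy–Schwarz inequality proves the claim.

**Step 3: few agents conform throughout.** Let $\ell=\lceil\log_2(1/\alpha)\rceil$. For one agent, let $W_n$ be the following event: for each $i=n,\dots,n+\ell$, the path started from its Q-values at $t_i$ is typical at $i$ and $i+1$.

Take A and B as in Step 2, and condition on (13). Require that, for every $i=1,\dots,\ell$, both tracking errors on $[t_{n+i-1},t_{n+i}]$ are at most $\frac{\lambda}{16}2^iM\sqrt\alpha$. By (12), this fails with probability at most $\sum_iK4^{-i}M^{-2}$, which is below $\frac12$ for large $M$.

Suppose the requirement holds and both agents satisfy $W_n$. Lemma 5(i) then gives, by induction on $i$,
$$\delta(t_{n+i})\in\mathcal C,\qquad\|\delta(t_{n+i})\|\ge2^iM\sqrt\alpha .$$
For $i=\ell$ this contradicts $\|\delta\|\le1$. By independence, $\Pr(W_n)^2\le1-1/K$ from every starting point allowed in Step 2.

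By Lemma 2, a regular agent that conforms in every cycle is at such a starting point at each time $t_n-\zeta$, and it satisfies $W_n$. Apply the Markov property to successive blocks of $\ell+1$ cycles. For $L$ large and $\alpha$ small, the probability of conforming in every cycle is at most $\frac14$.

A nonconforming agent has $|p_k-x_k|\ge\rho/2$ at some step. This proves the first claim.

**Step 4: strongly unstable games.** A regular agent that conforms at 0 is committed at all $n\ge1$. This follows from Lemma 2(ii) and (iv), because firm commitment leaves room for the tracking error. By Lemma 5(ii), once this agent fails to conform it never conforms again.

An agent is regular and conforms in both the first and the last cycle with probability at least $1-C\epsilon-o(1)>\frac14$. Such an agent conforms in every cycle, contradicting Step 3. So $H$ exceeds $\epsilon$ by time $T$. ∎

## 7 Discussion

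We have shown that heterogeneity among Q-learners need not be a transient. In unstable Chicken games with sufficiently greedy exploration, no representative agent describes a generic population in the long run. The cause is the asynchronous update emphasized in [1]. If every action were updated at every step, as the replicator equation model assumes, any two agents would satisfy $\dot\delta=-\delta$.

The results also bear on parameter tuning. By Theorem 2, lowering the learning rate does not remove the heterogeneity, and delays it by at most a logarithmic factor on the time scale of learning. By Proposition 1(ii), enough exploration does remove it in the CEM.

The theorems have limits. They show that heterogeneity recurs, but they do not bound it below at all times or describe the attractor. We have not estimated $\epsilon$ or $\tau_0$ numerically. The converse in Proposition 1(iii) is local. Finally, we do not know whether Theorem 1(b) holds in every unstable Chicken game. Without strong instability, our argument does not prevent an agent that has left the majority from rejoining it.
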